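# Recoverability from Missing Data Is Not Determined by the Latent Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for recovering a joint distribution from data missing not at random summarize latent variables by bidirected edges. This summary is sufficient for the identification of causal effects. We show that it is not sufficient for missing data. There are two missingness graphs with the same directed and bidirected edges such that the joint is recoverable in one, at the parametric rate, and is not recoverable in the other. More generally, a family of latent structures on a set of variables is the family under which some missingness graph has a recoverable joint if and only if it is closed under taking substructures. We also give a mixed graph in which the joint is recoverable under every compatible arrangement of latent variables, but not in the nested Markov model, and not by any expression built from sums, products and quotients of observed probabilities. In these graphs recoverability comes from inequality constraints.

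## 1 Introduction

When data are missing not at random, what can be estimated depends on the process that removed the values. Mohan et al. [2] described this process by a directed acyclic graph (DAG), called an *m-graph*, and asked which queries the graph makes recoverable. The basic query is the joint distribution of the substantive variables. It has been studied in a long series of papers [1–9].

Realistic models contain latent variables. Tian [1] gave a systematic algorithm, REJ, for such models and asked whether it is complete. REJ sees the latent variables only through c-components. These are determined by the *latent projection*, the mixed graph with a bidirected edge between any two variables that share a latent parent. Later treatments of latent variables in missing data also work with the projection [6, 8, 9]. The practice comes from causal inference, where the projection decides whether an effect is identifiable from the observational distribution [12, 13]. It is also supported by the fact that DAGs with the same projection differ only in inequality constraints [15]. Such constraints are normally used to bound a query or to test a model.

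This paper shows that inequality constraints can make the joint recoverable for every positive distribution in a model. We prove three results.

1. **The projection does not determine recoverability.** Nor, for any fixed $k$, does the list of all sets of at most $k$ variables that share a latent parent (Corollary 1). Hence no algorithm that reads only the projection is both sound and complete for m-graphs with latent variables.
2. **Every monotone dependence on the latent variables occurs.** Removing latent connections obviously preserves recoverability. We show that this is the only restriction on the family of latent structures under which a joint can be recoverable (Theorem 2).
3. **Equality constraints are insufficient even if nothing is assumed beyond the projection.** There is a mixed graph such that the joint is recoverable in all DAGs with that projection, but not in its nested Markov model. No sum-product-quotient estimand exists for it (Theorem 3).

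The recoverable cases are stable, in the sense that the joint is a Lipschitz function of the logarithms of the observed probabilities.

Section 2 sets up the model, and Section 3 defines recoverability and discusses earlier work. Section 4 gives the construction and derives the theorems. Section 5 concludes. The proofs of two propositions are in the Supplementary Material.

## 2 Missing data model with latent variables

We use the notation of [1, 2]. An m-graph $G$ is a DAG over $V\cup L\cup R$. Here $V=V_o\cup V_m$ consists of the fully and the partially observed variables, and $L$ consists of the latent variables. Each $X\in V_m$ has a binary indicator $R_X\in R$, which equals $0$ when $X$ is observed and $1$ when it is missing. No indicator is an ancestor of a variable in $V$. A *model* of $G$ is a distribution that factorizes according to $G$.

Variables in $V\cup L$ have arbitrary finite domains. We take each latent variable to have no parents and at least two children. These conventions on latent variables do not restrict the possible distributions $P(V,R)$ [14, 19]. Every node counts as its own ancestor.

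The *projection* of $G$ is the graph over $V\cup R$ with the directed edges of $G$ among these variables, and with a bidirected edge for each pair that has a common latent parent.

A finer summary is the simplicial complex used by Evans [14]. A *latent structure* on a set $B$ is a family $\mathcal L$ of nonempty subsets of $B$ that contains all singletons and is closed under taking nonempty subsets. For $B\subseteq V$, let $G[\mathcal L]$ be obtained from $G$ by giving each member of $\mathcal L$ of size at least two a new common latent parent.

**Example 1** *Let $B=\{B_1,B_2,B_3\}$. In the triangle structure each pair has its own latent parent. In the full structure there is also a latent parent of all three variables. The two structures give the same projection. Only the second allows $B_1,B_2,B_3$ to be three copies of one fair coin [17, 18].*

## 3 Recoverability

The *manifest distribution* of a model is the collection of probabilities
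$$P(V_o,S,R_S=0,R_{V_m\setminus S}=1),\qquad S\subseteq V_m .$$
Any marginal probability in which every partially observed variable that appears has its indicator set to $0$ is a sum of manifest probabilities [1, Proposition 1].

**Definition 1 (Recoverability)** *The joint $P(V)$ is recoverable in $G$ if any two models of $G$ with the same positive manifest distribution have the same $P(V)$.*

*It is stably recoverable if there is a constant $M$, depending only on $G$, with the following property. If the manifest probabilities of two models $P,P'$ are positive and agree up to factors in $[e^{-\delta},e^{\delta}]$, then $\sum_v|P(v)-P'(v)|\le M\delta$.*

Stable recoverability implies recoverability. It also gives estimation at the parametric rate: choose a model whose manifest distribution is nearly closest to the empirical one in this multiplicative distance, and report its joint.

### 3.1 Previous work

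Sufficient conditions for recovering $P(V)$ appear in [2, 3], and algorithms in [1, 4, 5, 7, 9]. The earlier algorithms were shown to be incomplete in [5, 6], by exhibiting formulas that they miss. All these formulas are built from manifest probabilities by sums, products and quotients. Nabi et al. [6] characterized recoverability of the full law $P(V,R)$ by a condition on the projection. For $P(V)$, known obstructions include the edge $X\to R_X$, the criss-cross structure [10], and their extensions [8]. Karvanen [8] lists the characterization of recoverable joints as open, and reports that the do-calculus has recently been shown incomplete for general data fusion.

A mixed graph $H$ can be read as a model in three ways:

- **(a)** each bidirected edge stands for its own latent variable, as in the figures of [1];
- **(b)** any DAG with projection $H$ is allowed, as in [8];
- **(c)** any distribution in the nested Markov model of $H$ is allowed, as in [6].

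The nested Markov model [11, 16] is defined by two recursive rules [15, Definition 3.1]. The distribution must factorize over c-components, with each factor a kernel for the component given its parents. The same requirements must then hold for each factor, and after summing out any childless variable. We use the following theorem of Evans [15]:

> For fixed finite domains of the non-latent variables, the distributions of a DAG with projection $H$ belong to the nested Markov model of $H$. Every polynomial in the joint probabilities that vanishes on all of them vanishes on the nested Markov model.

Recoverability under (c) implies recoverability under (b), which implies it under (a). The three sets of distributions are known to differ [14, 15, 17, 18]. To our knowledge, it was not known that this can affect recoverability. We show that both implications are strict.

## 4 Recoverability of the joint and the latent structure

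We first find a function $\Psi$ of a distribution that determines the distribution when certain variables have no common source, and that can fail to determine it otherwise. We then build an m-graph in which recovering the joint comes down to inverting $\Psi$.

### 4.1 Utility lemmas

The first lemma is a special case of the c-component factorization [11].

**Lemma 1** *Let $O,F\subseteq V\cup R$ be disjoint. Suppose that all non-latent parents of members of $O\cup F$ lie in $O$, and that no bidirected edge joins $O$ and $F$. Then $P(f\mid o)$ depends on $o$ only through the parents of $F$.*

*Proof:* Write each variable as a function of its parents and an independent noise term. The variables in $O$ are functions of their noise terms and latent parents. These are independent of the noise terms and latent parents of $F$. □

Write $\mathrm{KL}$ for relative entropy. The next lemma is a known relative entropy form of Shearer's inequality (see [20]). Its entropy version was used by Steudel and Ay [17] to infer common ancestors.

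**Lemma 2** *Let $\omega_1,\dots,\omega_r$ be independent and finite-valued. Let $A_i$ be a function of $\omega_{I_i}$ for $i=1,\dots,n$, where each index lies in at most $k$ of the sets $I_i$. Suppose that the law $p$ of $A=(A_1,\dots,A_n)$ is positive. Then every distribution $p'$ on the same domain satisfies*
$$\sum_i \mathrm{KL}(p'_i\|p_i)\le k\,\mathrm{KL}(p'\|p),$$
*where the subscript $i$ denotes the $i$th marginal.*

*Proof:* Let $\mu$ be the law of $\omega$, and put $\mu'(\omega)=\mu(\omega)\,p'(A(\omega))/p(A(\omega))$. Under $\mu'$ the vector $A$ has law $p'$, and $\mathrm{KL}(\mu'\|\mu)=\mathrm{KL}(p'\|p)$. By the chain rule this equals $\sum_s d_s$, where
$$d_s=E_{\mu'}\,\mathrm{KL}\big(\mu'(\omega_s\mid\omega_{<s})\,\|\,\mu(\omega_s)\big)\ge0 .$$
By convexity, conditioning on fewer of the earlier variables cannot increase this expectation. Data processing and the chain rule therefore give
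$$\mathrm{KL}(p'_i\|p_i)\le \mathrm{KL}(\mu'_{I_i}\|\mu_{I_i})\le\sum_{s\in I_i}d_s .$$
Now sum over $i$. □

Fix $n\ge2$. For a positive distribution $N$ of $(Y,A_1,\dots,A_n)$ define
$$\Psi_N(y,a)=\frac{N(y,a)^{2n-1}\,N(y)^2}{\prod_i N(y,a_i)^2}=N(y)\,\frac{N(a\mid y)^{2n-1}}{\prod_i N(a_i\mid y)^2}.\tag{1}$$
We say that $N$ has *no common source* if, for each $y$, the law $N(a\mid y)$ has a representation as in Lemma 2 with $k=n-1$. Let
$$J(N,N')=\mathrm{KL}(N\|N')+\mathrm{KL}(N'\|N).$$
Pinsker's inequality gives $J(N,N')\ge\|N-N'\|_1^2$.

**Lemma 3** *If $N$ and $N'$ are positive and have no common source, then*
$$\sum_{y,a}\big(N'(y,a)-N(y,a)\big)\log\frac{\Psi_{N'}(y,a)}{\Psi_N(y,a)}\ \ge\ J(N,N').\tag{2}$$

*Proof:* Let $N_y$ denote $N(a\mid y)$, and put
$$J_A=\sum_y\big[N'(y)\,\mathrm{KL}(N'_y\|N_y)+N(y)\,\mathrm{KL}(N_y\|N'_y)\big].$$
Define $J_i$ in the same way from the laws of $A_i$ given $y$. Let $J_Y$ be the value of $J$ for the two marginals of $Y$. Then $J(N,N')=J_Y+J_A$.

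By the second form of (1), the left side of (2) equals $J_Y+(2n-1)J_A-2\sum_iJ_i$. Applying Lemma 2 in both directions gives $\sum_iJ_i\le(n-1)J_A$. □

In particular, among distributions with no common source, $N$ is determined by knowing $\Psi_N$ up to a constant factor. This is false in general.

**Lemma 4** *There are positive distributions $p,p^*$ on $\{0,1\}^n$ and positive distributions $N,N'$ with binary $Y$ such that $N(y)\neq N'(y)$, the ratio $\Psi_{N'}/\Psi_N$ is constant, and*
$$N(a\mid 0)=N(a\mid 1)=N'(a\mid 0)=p(a),\qquad N'(a\mid 1)=p^*(a).$$

*Proof:* Let $p$ be the law of $n$ copies of one fair coin, mixed with a small amount of the uniform distribution. On the probability simplex consider the continuous function
$$\Phi(p')=2\sum_i\mathrm{KL}(p'_i\|p_i)-(2n-1)\,\mathrm{KL}(p'\|p).$$
Its value at the point mass on $(1,\dots,1)$ tends to $\log2$ as the mixing weight tends to zero. So we may fix $p$ such that $\kappa=\max\Phi>0$. Let $p^*$ be a maximizer.

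Suppose that $p^*$ has a zero. Then there are $a,a'$ differing in one coordinate with $p^*(a)>0=p^*(a')$. Move mass $t$ from $a$ to $a'$. The joint divergence changes by $t\log t+O(t)$. Only one marginal divergence changes, by either $O(t)$ or $t\log t+O(t)$. Thus $\Phi$ increases by at least $(2n-3)\,t\log(1/t)-O(t)$. This is positive for small $t$, a contradiction.

Hence $p^*$ is positive. The Lagrange condition says that
$$2\sum_i\log\frac{p_i^*(a_i)}{p_i(a_i)}-(2n-1)\log\frac{p^*(a)}{p(a)}$$
does not depend on $a$. Averaging under $p^*$ shows that it equals $\kappa$. Take $N(y)=1/2$ and $N'(y)\propto e^{\kappa y}$. By (1), the ratio $\Psi_{N'}/\Psi_N$ is constant. □

The last lemma says that indicators with a common latent parent can imitate any selection weights, provided that observation is rare. It uses the device of guessing the inputs, known from the detection loophole in Bell experiments [21, 22].

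**Lemma 5** *Let $\Gamma$ be a set of binary nodes with finite-valued parents outside $\Gamma$. For each nonempty $F\subseteq\Gamma$, let $g_F$ be a positive function of the parents of $F$. For every sufficiently small $\varepsilon>0$, one can add an independent latent parent $\Lambda$ of all nodes in $\Gamma$ and choose their mechanisms so that*
$$P(F=0\mid pa_\Gamma)=\varepsilon^{|F|}\,g_F(pa_F)\qquad\text{for all nonempty }F\subseteq\Gamma .$$
*Here $pa$ refers to the parents other than $\Lambda$. Moreover, every configuration of $\Gamma$ has positive conditional probability.*

*Proof:* Let $z_j$ be the tuple of parent values of node $j$. Treat the $z_j$ as separate coordinates, and extend $g_F$ by $1$ to tuples $z_F$ that disagree on a shared parent.

The values of $\Lambda$ are pairs $(F,z_F)$, with probabilities $\nu_F(z_F)$. Node $j$ outputs $0$ exactly when $j\in F$ and its parents take the value $z_j$. For nonempty $F$ we need
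$$\sum_{F'\supseteq F}\ \sum_{z_{F'\setminus F}}\nu_{F'}(z_F,z_{F'\setminus F})=\varepsilon^{|F|}g_F(z_F).$$
Solve these equations in order of decreasing $|F|$. By induction, $\nu_F=\varepsilon^{|F|}(g_F+O(\varepsilon))$. For small $\varepsilon$ these numbers are positive and sum to less than one. Give the remaining mass to $F=\emptyset$. For any parent values, the matching value $(F,z_F)$ of $\Lambda$ makes exactly the nodes in $F$ equal to $0$. □

### 4.2 A grid of conditional distributions

Consider an array with $2n+1$ rows and $2n$ columns. We call the rows and columns *lines*. Each line $q$ is assigned a set $A(q)$ as follows:

- the first $2n-1$ rows have $A(q)=\{A_1,\dots,A_n\}$;
- the last two rows have $A(q)=\emptyset$;
- columns $2i-1$ and $2i$ have $A(q)=\{A_i\}$.

In the cell at row $s$ and column $t$ place a variable $Z_{st}$. Its parents are $Y$ and the member of $A(s)\cap A(t)$, if there is one. Let $T(q)$ be the set of $Z$ variables on line $q$, and let $S(q)=A(q)\cup T(q)$. We call the $A_i$ and $Z_{st}$ *grid nodes*.

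A *grid distribution* is a positive distribution of the form
$$N(y,a)\prod_{s,t}N(z_{st}\mid y,a_{A(s)\cap A(t)}).$$
Each cell lies in one row and one column, so its factor cancels in the following ratio:
$$\frac{\prod_{\text{rows }q}N(y,a_{A(q)},z_{T(q)})}{\prod_{\text{columns }q}N(y,a_{A(q)},z_{T(q)})}=\Psi_N(y,a).\tag{3}$$

**Lemma 6** *The distributions $N,N'$ of Lemma 4 extend to grid distributions with binary $Z_{st}$ such that, for every line $q$,*
$$N(y,a_{A(q)}\mid z_{T(q)})=N'(y,a_{A(q)}\mid z_{T(q)}).\tag{4}$$

*Proof:* Let $\ell$, $\ell_i$ and $\ell_0$ be $\log(N'/N)$ for the marginals of $(Y,A)$, $(Y,A_i)$ and $Y$, respectively. By Lemma 4, $(2n-1)\ell+2\ell_0-2\sum_i\ell_i$ is constant. For $t\in\{2i-1,2i\}$ put
$$\lambda_{st}=\frac{\ell_i-\ell_0/n}{2n-1}\quad(s\le 2n-1),\qquad\qquad \lambda_{st}=\frac{\ell_0}{2n}\quad(s\ge2n).$$
This is a function of the parents of $Z_{st}$. The sum along column $t$ is $\ell_i$. The sum along either of the last two rows is $\ell_0$. The sum along any other row is $\ell$ plus a constant.

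Choose constants with $0<\alpha_0<e^{\lambda_{st}}<\alpha_1$ for all cells and all arguments. Define
$$N(Z_{st}=1\mid pa)=\frac{e^{\lambda_{st}}-\alpha_0}{\alpha_1-\alpha_0},\qquad N'(z\mid pa)=N(z\mid pa)\,\alpha_z\,e^{-\lambda_{st}}.$$
Both are positive conditional distributions, since $\sum_zN(z\mid pa)\alpha_z=e^{\lambda_{st}}$.

On the marginal of $\{Y\}\cup S(q)$, the ratio $N'/N$ is now a constant times $\prod_{Z\in T(q)}\alpha_z$. It depends only on $z_{T(q)}$, which gives (4). □

**Example 2** *Suppose that for each line $q$ we have a sample of $\{Y\}\cup S(q)$ with unknown selection on $T(q)$. Such samples provide the conditionals in (4). By (3) with $z$ fixed, they determine $\Psi_N$ up to a constant.*

*Take $n=3$, and let $Y$ be a parent of each $A_i$. If the $A_i$ have the triangle structure, the marginal of $Y$ is identified by Lemma 3. If they have the full structure, it is not identified, by Lemma 6.*

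### 4.3 The m-graph

We now encode the samples of Example 2 in one data set with missing values.

Let $B$ be a finite set of variables. A *test* is a tuple $(B^1,\dots,B^n)$ of nonempty subsets of $B$, with repetitions allowed. A test is *split* in a graph if no node has a descendant in every $B^i$.

Let $\mathcal T$ be a nonempty finite list of tests of the same length $n\ge2$. Take one copy of the grid for each test, with $Y$ shared among the copies. Let $I$ be the set of all grid nodes, and number all the lines $1,\dots,m$.

The m-graph $G_{\mathcal T}$ has the variables
$$V=V_m=B\cup\{Y,K_1,\dots,K_m,D\}\cup\{X_j,W_j:j\in I\}.$$
Each $W_j$ is isolated and serves only to supply an indicator, which we denote by $C_j=R_{W_j}$. The non-latent parents are listed in Table 1.

| Node | Non-latent parents |
|---|---|
| $Y$, $X_j$, $W_j$, members of $B$ | none |
| $K_1$ | $Y$ and all $X_j$ |
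| $K_q$, $q>1$ | $K_{q-1}$ |
| $D$ | $K_m$ |
| $R_D$ | $Y$ |
| $C_j$, $j=A_i$ | $R_D,Y,X_j$, and the set $B^i$ of its test |
| $C_j$, $j=Z_{st}$ | $R_D,Y,X_j$, and $X_h,C_h$ for $h\in A(s)\cap A(t)$ |
| $R_Y$ | $R_D,D$ |
| $R_{X_j}$ | $R_D,D,C_j$ |
| $R_{K_q}$ | $R_D$, and $X_j,C_j$ for $j\in T(q)$ |
| members of $R_B$ | $R_D,Y$ |

Table 1: Directed edges among the non-latent nodes of $G_{\mathcal T}$.

Let $\Gamma$ be the set of indicators in the last four rows of the table. The latent variables are:

- $\Lambda$, a parent of every member of $\Gamma$;
- $E_j$ for each $j\in I$, a parent of $C_j$, of every member of $R_B$, and of each $R_{K_q}$ with $j\notin S(q)$.

The subgraph on $Y,K,D,R_D,R_Y$ is the criss-cross structure of [10] with one edge replaced by a path. It leaves $P(y\mid R_D=1)$ as the only difficult part of the joint. The pair $(X_j,C_j)$ plays the role of grid node $j$. Observing $K_q$ screens $D$ off from $Y$ and $X$, at the price of selection on $T(q)$, and so supplies the sample for line $q$. The latent variables prevent the remaining missingness patterns from settling the question.

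**Proposition 1** *Let $G$ be an m-graph with the non-latent nodes and directed edges of Table 1. Suppose that each bidirected edge in its projection either occurs in the projection of $G_{\mathcal T}$ or joins two members of $B$. If some test in $\mathcal T$ is split in $G$, then $P(V)$ is stably recoverable in $G$.*

**Proposition 2** *There are positive distributions $\tilde p,\tilde p^*$ on $\{0,1\}^n$ with the following property. Let $P_B$ be a positive distribution of $B$. Suppose that for each test there are binary functions $\beta_i,\beta_i^*$ of $B^i$ such that $(\beta_i)_i$ has law $\tilde p$ and $(\beta_i^*)_i$ has law $\tilde p^*$.*

*Then there are two choices of mechanisms for the nodes of $G_{\mathcal T}$ outside $B$ which, combined with $P_B$, give positive distributions of $(V,R)$ with the same manifest distribution and different $P(Y)$.*

Both proofs are in the Supplementary Material. Together the propositions give an exact criterion.

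**Theorem 1** *Let $\mathcal L$ be a latent structure on $B$. Then $P(V)$ is recoverable in $G_{\mathcal T}[\mathcal L]$ if and only if some test in $\mathcal T$ is split. In that case it is stably recoverable.*

*Proof:* If some test is split, apply Proposition 1.

Otherwise each test has a node with a descendant in every $B^i$. This node is a latent variable or a member of $B$. Let it draw $(\beta,\beta^*)$ from $\tilde p\times\tilde p^*$, independently for different tests. For each $i$, let one of its descendants in $B^i$ record $(\beta_i,\beta_i^*)$ as a coordinate. Give every member of $B$ an independent fair bit as a further coordinate. Each coordinate is recorded once, so $P_B$ is positive. Proposition 2 applies. □

### 4.4 Consequences

**Corollary 1** *For every $k\ge2$ there are two m-graphs over the same $V\cup R$ such that:*

1. *they have the same directed edges among $V\cup R$;*
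2. *the same sets of at most $k$ variables have a common latent parent;*
3. *$P(V)$ is stably recoverable in the first and is not recoverable in the second.*

*In particular, the two graphs have the same projection.*

*Proof:* Take $B=\{B_1,\dots,B_{k+1}\}$ and the single test $(\{B_1\},\dots,\{B_{k+1}\})$. It is split when $\mathcal L$ consists of the nonempty proper subsets of $B$. It is not split once $B$ itself is added. □

**Example 3** *For $k=2$ we obtain the two structures of Example 1 inside an m-graph with $108$ substantive variables. The joint is recoverable with the triangle and is not recoverable with the full structure. By Proposition 1, it is also recoverable when each bidirected edge of the projection has its own latent variable. So readings (a) and (b) of Section 3.1 differ.*

The directed edges and the latent structure on $V\cup R$ determine the set of distributions $P(V,R)$ [14], and hence determine recoverability. The next theorem shows that any two latent structures on a set of substantive variables are distinguished by recoverability in some m-graph, and describes all possible patterns.

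**Theorem 2** *Let $\mathfrak F$ be a family of latent structures on a finite set $B$. The following are equivalent.*

1. *There is an m-graph $G$ with $B\subseteq V$ such that $P(V)$ is recoverable in $G[\mathcal L]$ exactly when $\mathcal L\in\mathfrak F$.*
2. *Whenever $\mathcal L\in\mathfrak F$, every latent structure $\mathcal L'\subseteq\mathcal L$ is in $\mathfrak F$.*

*Proof:* If $\mathcal L'\subseteq\mathcal L$, then every distribution of $G[\mathcal L']$ is a distribution of $G[\mathcal L]$. So (1) implies (2).

Assume (2). If $\mathfrak F$ contains all structures, let $V=V_o=B$. If $\mathfrak F$ is empty, add to this graph a variable $X$ with the edge $X\to R_X$.

Otherwise let $\mathcal L_1,\dots,\mathcal L_r$ be the minimal structures outside $\mathfrak F$. Each has a member of size at least two. Put $n=|B|$. For each member $\{B_1,\dots,B_s\}$ of $\mathcal L_h$ with $s\ge2$, form the test
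$$(\{B_1\},\dots,\{B_s\},\{B_s\},\dots,\{B_s\})$$
of length $n$. This test is split under $\mathcal L$ exactly when $\{B_1,\dots,B_s\}\notin\mathcal L$. Let $\mathcal T_h$ be the list of these tests. By Theorem 1, the joint is recoverable in $G_{\mathcal T_h}[\mathcal L]$ exactly when $\mathcal L_h\not\subseteq\mathcal L$.

Let $G$ be the union of copies of $G_{\mathcal T_1},\dots,G_{\mathcal T_r}$ that share only $B$ and $R_B$. Write $V^h$ for the substantive variables of copy $h$.

Suppose that $\mathcal L\notin\mathfrak F$. Then $\mathcal L_h\subseteq\mathcal L$ for some $h$. Take two models witnessing non-recoverability in copy $h$. Let all nodes outside this copy be independent fair coins that their children ignore. This shows that $P(V)$ is not recoverable in $G[\mathcal L]$.

Suppose that $\mathcal L\in\mathfrak F$, so that it contains no $\mathcal L_h$. The marginal of a model of $G[\mathcal L]$ on the non-latent nodes of copy $h$ is a distribution of $G_{\mathcal T_h}[\mathcal L]$. Indeed, the parents that $R_B$ receives from the other copies have no ancestors in copy $h$, so they can be absorbed into its variable $\Lambda$. Hence each $P(V^h)$ is recoverable. Finally, $P(V)=P(B)\prod_hP(V^h\setminus B)$. □

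One might try to avoid Corollary 1 by adopting reading (b), under which recoverability depends on the projection by definition. Equality constraints are then still insufficient.

**Theorem 3** *There is a mixed graph $H$ with the following properties.*

1. *$P(V)$ is stably recoverable in every m-graph with projection $H$.*
2. *Two positive distributions in the nested Markov model of $H$ have the same manifest distribution and different $P(Y)$, for a binary variable $Y\in V$.*
3. *Fix the domains used in (2), and let $G$ be any m-graph with projection $H$. There are no polynomials $f,g$ in the manifest probabilities such that $g$ is nonzero on all positive manifest distributions and $P(Y=1)=f/g$ in all positive models of $G$.*

Part (1) includes the m-graph with a latent parent for every bidirected clique of $H$, whose distributions include those of all the others. So one need not know which m-graph with projection $H$ generated the data. Part (3) rules out every expression made from manifest probabilities by sums, products and quotients, since such an expression is a ratio of polynomials with positive coefficients.

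*Proof:* Let $B=\{B_1,\dots,B_6\}$. Let $\mathcal L$ consist of the singletons and the six edges of the cycle $B_1B_2\cdots B_6B_1$. Use the single test
$$(\{B_1,B_2\},\{B_3,B_4\},\{B_5,B_6\}),$$
and let $H$ be the projection of $G_{\mathcal T}[\mathcal L]$.

(1) In any m-graph with projection $H$, the children of a latent variable form a bidirected clique. A clique that meets $B$ lies in the hexagon, and so has at most two members. The test is therefore split, and Proposition 1 applies.

(2) Draw $(\beta,\beta^*)$ from $\tilde p\times\tilde p^*$. Independently draw $B_1,B_3,B_5$ uniformly from $\{0,1\}^2$, and put
$$B_{2i}=B_{2i-1}\oplus(\beta_i,\beta_i^*),$$
where $\oplus$ is addition modulo two. The resulting law $P_B$ is positive and satisfies the hypothesis of Proposition 2. It remains to check that the two distributions given by that proposition are nested Markov.

Let $B'\subseteq B$. Any member of $B'$ whose partner in the test is absent from $B'$ is uniform and independent of the rest of $B'$. Any two of the three pairs are joined by an edge of the hexagon. So all pairs contained in $B'$ lie in one connected component of $B'$. It follows that $P_B(b')$ factorizes over the connected components of $B'$.

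For $O\subseteq V\cup R$, consider the kernel $P_B(b_{O\cap B})\,Q[O\setminus B]$. Here $Q[O\setminus B]$ is the usual c-factor [11]: the product of the mechanisms of $O\setminus B$, averaged over the latent variables. No bidirected edge leaves $B$, so this kernel factorizes over the c-components of $O$ into kernels of the same form. Summing out a variable with no child in $O$ also gives a kernel of the same form. Both recursive rules therefore hold, by induction on $|O|$.

(3) Suppose that $f$ and $g$ exist. Then $f-P(Y=1)\,g$ is a polynomial in the entries of $P(V,R)$. It vanishes on all positive models of $G$, and by continuity on all models of $G$. By the theorem of Evans quoted in Section 3.1, it vanishes on the nested Markov model. The two distributions in (2) have the same $f$ and the same $g\ne0$. They would then have the same $P(Y=1)$, a contradiction. □

## 5 Conclusion

Recoverability of the joint can depend on which sets of variables share a latent parent, and every monotone form of this dependence occurs. Consequently, no refinement of REJ that still reads only the latent projection can be complete for m-graphs with latent variables. Even when only the projection is assumed, a complete method must use more than the constraints of the nested Markov model, and must return more than sum-product-quotient estimands.

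We have not given a decision procedure for arbitrary m-graphs. Our graphs are large, and the non-recoverability witnesses use large domains for $K_q$ and $D$. It would be useful to find the smallest examples, and to describe broad classes of m-graphs for which the three readings of Section 3.1 agree.

## 6 Supplementary Material

Throughout, $X$, $W$, $C$ and $K$ denote the vectors of the corresponding variables, and $U=(Y,X)$.

### 6.1 Proof of Proposition 1

Let $P,P'$ be models of $G$ whose positive manifest probabilities agree up to factors in $[e^{-\delta},e^\delta]$. All implied constants below depend only on $G$. Two distributions are at $\ell_1$ distance at most $2$, so we may assume that $\delta$ is smaller than a constant of our choice.

Call a positive quantity *controlled* if its values in $P$ and $P'$ differ by a factor $e^{O(\delta)}$. Any sum of uniformly controlled quantities is controlled. So is a product or quotient of a bounded number of them.

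**Step 1: reduction to $P(y\mid R_D=1)$.** Apply Lemma 1 with $O=V\cup\{R_D\}\cup C$ and $F=R_U$. The non-latent parents of $R_U$ are $R_D$, $D$ and $C$. Hence
$$P(u,d,R_D=0)=\sum_c\frac{P(u,d,c,R_D=0,R_U=0)}{P(R_U=0\mid d,c,R_D=0)},$$
which is controlled.

The factors of the model that involve $K$ involve only $K$, $U$ and $D$. Thus $K$ is independent of $R$ given $(U,D)$, and $P(k\mid u,d)=P(k\mid u,d,R=0)$ is controlled. It follows that $P(u,k,d,R_D=0)$ is controlled, and so is its marginal $P(y,R_D=0)$. Since $Y$ is the only parent of $R_D$, the conditional
$$P(x,k,d\mid y)=P(x,k,d\mid y,R_D=0)\tag{5}$$
is controlled as well.

The sets $B$ and $R_B$ have no common ancestor, and the variables $W$ are isolated. So $P(b)=P(b\mid R_B=0)$ and $P(w)=P(w\mid C=0)$ are controlled. Put $N=P(\cdot\mid R_D=1)$ and $N'=P'(\cdot\mid R_D=1)$. We have
$$P(v)=P(b)\,P(w)\,P(x,k,d\mid y)\,\big[P(y,R_D=0)+P(R_D=1)N(y)\big].$$
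It therefore suffices to prove that $\sum_y|N(y)-N'(y)|=O(\delta)$.

**Step 2: one equation for each line.** Fix a split test and consider its grid. Write $\xi_j=(x_j,c_j)$. For a line $q$, abbreviate $S=S(q)$ and $T=T(q)$, and set
$$O=V\cup\{R_D\}\cup C_S,\qquad F=\{R_Y,R_{K_q}\}\cup R_{X_S}.$$
All non-latent parents of $O\cup F$ lie in $O$. No bidirected edge joins $O$ and $F$, because $R_{K_q}$ can be joined to $C_j$ only when $j\notin S$. By Lemma 1,
$$P(F=0\mid v,c_S,R_D=1)=\varphi(d,c_S,x_T)$$
for some function $\varphi$.

No bidirected edge joins $C_j$ to $V$, to $R_D$, or to another member of $C$. So Lemma 1 also gives
$$N(v,c_S)=N(y)P(b)P(w)P(k,d\mid u)\prod_{j\in I}P(x_j)\prod_{j\in S}P(c_j\mid pa_j)\Big|_{R_D=1},\tag{6}$$
where $pa_j$ denotes the non-latent parents of $C_j$. The last product does not involve $x_{I\setminus S}$, $k$ or $d$.

Fix a value $k_q$. Multiply (6) by $\varphi$, and sum over $b$, $w$, $x_{I\setminus S}$, $d$ and the other coordinates of $k$. Since $D$ is independent of $U$ given $K_q$, we obtain
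$$N(y,\xi_S,k_q,F=0)=N(y,\xi_S)\,P(k_q\mid y,x_S)\sum_dP(d\mid k_q)\,\varphi(d,c_S,x_T).$$
The left side is a ratio of sums of manifest probabilities. The factor $P(k_q\mid y,x_S)$ is controlled by (5). Denote the last sum by $\varphi_q(c_S,x_T)$, which is positive. We conclude that
$$N(y,\xi_{S(q)})\,\varphi_q(c_{S(q)},x_{T(q)})\quad\text{is controlled.}\tag{7}$$

By (6), the variable $Y$ and the pairs $(X_j,C_j)$ of this grid have a grid distribution under $N$. Write $a_i=\xi_{A_i}$ and $c_A=(c_{A_1},\dots,c_{A_n})$. Fix the values of all $\xi_{Z_{st}}$. Multiply (7) over the rows and divide by its product over the columns. By (3),
$$\Psi_N(y,a)\,\psi(c_A)\quad\text{is controlled},\tag{8}$$
where $\psi$ is a positive function that may depend on the model.

**Step 3: the inequality.** From now on $N$ and $N'$ denote the marginals on $(y,a)$.

Conditioning on $Y=y$ and $R_D=1$ does not change the joint law of the latent variables and the noise terms of the other nodes. The pair $(X_{A_i},C_{A_i})$ then depends on its own noise terms, on the latent parents of $C_{A_i}$, and on the ancestors of $B^i$. The first two kinds of source are used by no other pair. Since the test is split, no source of the third kind is used by all $n$ pairs. Thus $N$ and $N'$ have no common source.

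Put $\Delta=N'-N$, $J=J(N,N')$ and $f=\log(\psi'/\psi)$. By (8),
$$\log\frac{\Psi_{N'}(y,a)}{\Psi_N(y,a)}=-f(c_A)+O(\delta).\tag{9}$$
Lemma 3 and the bound $\|\Delta\|_1\le\sqrt J$ give
$$J\le O(\delta)\sqrt J+\sum_{c_A}|\Delta(c_A)|\,|f(c_A)|.\tag{10}$$
Indicators are always observed, so $N(c_A)$ is controlled and $|\Delta(c_A)|\le O(\delta)N(c_A)$. For $\delta=0$ we already obtain $J=0$, which proves recoverability.

For stability we bound $E_N|f|$. Let $\rho$ be the ratio of any marginal of $N'$ to the same marginal of $N$. We have $|\log\rho|\le-\log\rho+2(\rho-1)^+$, so data processing gives
$$E_N|\log\rho|\le J+\|\Delta\|_1\le J+\sqrt J .$$
By (1) and (9), $E_N|f|=O(\delta+J+\sqrt J)$. Substituting in (10) gives
$$J\le O(\delta)\,(\delta+J+\sqrt J).$$
For small $\delta$ the term $O(\delta)J$ can be absorbed into the left side, and then $\sqrt J=O(\delta)$. Hence $\|\Delta\|_1=O(\delta)$, as required by Step 1. □

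### 6.2 Proof of Proposition 2

Take $p,p^*$ from Lemma 4 and the grid distributions $N,N'$ from Lemma 6. Flipping each of $n$ bits independently with probability $\gamma$ is a linear map on distributions, and it tends to the identity as $\gamma\to0$. So for some small $\gamma>0$, the preimages $\tilde p,\tilde p^*$ of $p,p^*$ are positive distributions. Let $P_B$ satisfy the hypothesis of the proposition.

We describe the first model. The second uses $N'$ in place of $N$, and otherwise differs only where stated.

**The substantive variables and $R_D$.** Let the $X_j$ and $W_j$ be independent fair bits. Let $Y$ be binary, with
$$P(y,R_D=0)=\tfrac14,\qquad P(y,R_D=1)=\tfrac12N(y).$$
The two models then have different $P(Y)$.

The variables $K_1,\dots,K_m,D$ have the same domain as $U$. Along the chain $U\to K_1\to\dots\to K_m\to D$, each variable copies its predecessor with probability $\theta^{1/(m+1)}$ and is otherwise uniform. Thus $D$ copies $U$ with probability $\theta$ and is otherwise uniform. The value $\theta<1$ is chosen below and is the same in both models.

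**The indicators $C_j$.** When $R_D=0$, each $C_j$ is a fair coin. When $R_D=1$, we specify the conditional law of $\sigma_j=X_j\oplus C_j$.

- For $j=A_i$, the bit $\sigma_j$ is $\beta_i$ flipped with probability $\gamma$. In the second model, $\beta_i^*$ replaces $\beta_i$ when $Y=1$.
- For $j=Z_{st}$, the bit $\sigma_j$ follows the conditional distribution in Lemma 6, given $Y$ and the bit $\sigma$ of its grid parent, if it has one.

Given $R_D=1$, the variable $Y$ and the bits $\sigma_j$ of any one grid have law $N$ in the first model and $N'$ in the second. We use the same letters for the joint laws of $(Y,\sigma_I)$, which are positive.

We implement $C_j$ by a response function, as in [23]. The latent variable $E_j$ is a table with one independent bit for each configuration of the non-latent parents of $C_j$. Each bit has the conditional law just specified, and $C_j$ reads the relevant entry. Let $\pi_j$ be the law of $E_j$. It is positive on all tables. The set of tables is the same in both models, although $\pi_j$ may differ.

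**The indicators in $\Gamma$.** We apply Lemma 5. When $R_D=0$, take $g_F=1$. When $R_D=1$, distinguish three cases for a nonempty $F\subseteq\Gamma$.

*Case 1: $F$ meets $R_B$.* Put
$$g_F=\frac1{N(y)}\prod_{j\in I}\frac1{\pi_j(e_j)}.$$

*Case 2: $F$ does not meet $R_B$ but contains some $R_{K_q}$.* For the least such $q$, put
$$g_F=\frac1{N(\sigma_{T(q)})}\prod_{j\in I\setminus S(q)}\frac1{\pi_j(e_j)}.$$

*Case 3: $F\subseteq R_U$.* Let $I_F=\{j:R_{X_j}\in F\}$, and define
$$f_F(u,c_{I_F})=\begin{cases}1/N(y,\sigma_{I_F})&\text{if }R_Y\in F,\\ 1/N(\sigma_{I_F})&\text{otherwise,}\end{cases}$$
where $\sigma=x\oplus c$. Let $\bar f_F(c_{I_F})$ be the uniform average of $f_F$ over $u$, and put
$$g_F(d,c_{I_F})=\frac{f_F(d,c_{I_F})-(1-\theta)\bar f_F(c_{I_F})}{\theta}.$$
The functions $f_F$ are positive and do not depend on $\theta$. Choose $\theta$ so close to $1$ that all these $g_F$ are positive in both models. The uniform average of $g_F$ over $d$ is $\bar f_F$, so
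$$\sum_dP(d\mid u)\,g_F(d,c_{I_F})=f_F(u,c_{I_F}).\tag{11}$$

In each case $g_F$ is a positive function of parents of $F$ other than $\Lambda$. Apply Lemma 5 with one $\varepsilon$ small enough for both models. Both distributions of $(V,R)$ are then positive.

**Equality of the manifest distributions.** On the event $R_D=0$, the two distributions of $(V,R)$ coincide. The variables $W$ are independent of everything else and can be omitted.

For $F\subseteq\Gamma$, let $V_F$ be the set of variables whose indicators are in $F$. By inclusion-exclusion,
$$P(v_F,c,R_D=1,F=0,\Gamma\setminus F=1)=\sum_{F\subseteq F'\subseteq\Gamma}(-1)^{|F'\setminus F|}\,P(v_F,c,R_D=1,F'=0).$$
The term for $F'$ is a marginal of $P(v_{F'},c,R_D=1,F'=0)$. It therefore suffices to show that $P(v_F,c,R_D=1,F=0)$ is the same in both models for every $F\subseteq\Gamma$.

With $g_\emptyset=1$, we have
$$P(b,u,k,d,c,R_D=1,F=0)=\frac{\varepsilon^{|F|}}{2^{|I|+1}}\,P_B(b)\,N(y)\,P(k,d\mid u)\sum_e g_F\prod_{j\in I}\pi_j(e_j)\,\mathbf 1[e_j(pa_j)=c_j].\tag{12}$$
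If $g_F$ contains the factor $1/\pi_j(e_j)$, the sum over $e_j$ counts the tables with one prescribed entry. This number is a constant common to both models. If $g_F$ does not involve $e_j$, the sum gives $P(c_j\mid pa_j)$. Below, "constant" means a number that is the same in both models.

In Case 1, (12) is a constant times $P_B(b)P(k,d\mid u)$. This is the same in both models.

In Case 2, $V_F$ contains no member of $B$. Summing (12) over $b$ gives a constant times
$$P(k,d\mid u)\,\frac{N(y,\sigma_{S(q)})}{N(\sigma_{T(q)})}.$$
By (4), this is the same in both models.

In Case 3, sum (12) over $b$, $k$ and $d$, and use (11). The result is a constant times $N(y,\sigma_I)\,f_F(u,c_{I_F})$. For fixed $c$, summing over $x_j$ with $j\notin I_F$ is the same as summing over $\sigma_j$. Perform these sums, and also sum over $y$ if $R_Y\notin F$. The remaining marginal of $N$ cancels against $f_F$ and leaves a constant. The same calculation with $f_\emptyset=1$ covers $F=\emptyset$.

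In every case $P(v_F,c,R_D=1,F=0)$ is a marginal of a quantity that agrees in the two models. The manifest distributions are therefore equal. □
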